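# Dynkin diagrams decide which quantum circuits keep their convergence basin at every depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for noisy random coordinate descent on parameterized quantum circuits assume a Polyak–Łojasiewicz (PL) inequality on a sublevel set of the cost. This paper asks whether that basin survives when layers are added. For circuits built from a fixed pool of independent Pauli strings, the answer depends only on the anticommutation graph of the pool. Every cost keeps a basin free of suboptimal critical points, of height independent of the depth, if and only if each component of the graph is a Dynkin diagram of type A, D or E. In that case all circuits over the pool satisfy one gradient inequality, which is a local PL inequality for almost every Hamiltonian, and random coordinate descent converges locally at a cost polynomial in the depth. For every other graph, a standard compiling cost has suboptimal critical values within $O(p^{-2})$ of its minimum at infinitely many depths $p$.

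## 1 Introduction

A variational quantum algorithm minimizes
$$f(\theta)=\langle\psi_0|U(\theta)^\dagger HU(\theta)|\psi_0\rangle,\qquad \theta\in\mathbb R^d,$$
where $U(\theta)$ is a parameterized circuit. Ding, Ko, Yao, Lin and Li [1] analyzed noisy random coordinate descent (RCD) for this task. They observed that a nonconstant $f$ cannot satisfy a global PL inequality, and assumed the *local PL condition*
$$\|\nabla f(\theta)\|_2^2\ge 2\mu\,(f(\theta)-f_{\min})\qquad\text{whenever } f(\theta)<\delta_f. \tag{1}$$
They left its verification open, pointing to overparameterized neural networks [2] as a possible model.

Condition (1) must hold on a whole sublevel set, so a single critical point of low energy limits $\delta_f$. A deeper circuit has many more parameter settings at which this can happen. We determine when it does.

### 1.1 Problem setup

A *pool* is a list $P_1,\dots,P_r$ of Hermitian Pauli strings on $n$ qubits. Put $e_j=-\mathrm iP_j$. A *circuit over the pool* is a product, written from left to right,
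$$U(\theta)=\prod_{k=1}^d\exp(\theta_ke_{i_k}/2),$$
where $i_1,\dots,i_d$ is any word and each gate has its own angle. The *layered circuit* $U_p$ repeats the word $1,\dots,r$ exactly $p$ times, and $f_p$ denotes its cost. Fixed Clifford gates can be moved into $\psi_0$ by conjugating the generators. We allow $H$ and $\psi_0$ to involve additional idle qubits.

Let $\operatorname{gap}(f)$ be the distance from $f_{\min}$ to the next critical value of $f$, or $\infty$ if there is none. Condition (1) requires $\delta_f-f_{\min}\le\operatorname{gap}(f)$.

**Problem.** For which pools is $\inf_p\operatorname{gap}(f_p)>0$ for all $H$ and $\psi_0$? For those pools, does (1) hold with $\delta_f$ independent of $p$?

### 1.2 Optimization method

Noisy RCD draws a coordinate $k$ uniformly and replaces $\theta_k$ by $\theta_k-a\hat g_k$. Conditionally on $k$ and the past, $\hat g_k$ has mean $\partial_kf(\theta)$ and variance at most $\sigma^2$. Each iteration uses one partial derivative estimate.

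### 1.3 Contribution

Let $\Gamma$ be the graph joining $i$ and $j$ when $P_i$ and $P_j$ anticommute. Call the pool *Dynkin* if every component of $\Gamma$ is one of $A_k,D_k,E_6,E_7,E_8$.

- For a Dynkin pool and any $H$, we bound $\|\nabla f\|_1$ from below with constants independent of the circuit. For almost every $H$ this gives (1) with fixed $\delta_f$ and $\mu=\Omega(1/d)$.
- For every other independent pool, we construct critical points whose values approach the minimum as the depth grows.
- We deduce RCD guarantees for Dynkin pools that need no landscape assumption. For a free-fermion compiling task, the constants are also polynomial in $n$.

### 1.4 Related works

**Gradient inequalities for circuits.** Local PL conditions continue to be assumed in shot-complexity analyses [3]. They have been established for particular short circuits [4], and Łojasiewicz inequalities for a fixed circuit are used in [5]. These works do not control the constants as the depth grows.

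**Overparameterization.** Larocca et al. [6] relate it to the dynamical Lie algebra, and You, Chakrabarti and Wu [7] prove convergence from random initial points. Wiedmann et al. [8] treat the whole landscape when the circuit map is everywhere a submersion. They note that this usually fails for product ansätze, already at $\theta=0$. Our inequalities include the singular points.

**Pauli algebras and Lie theory.** Anticommutation graphs classify Pauli Lie algebras [9], and type A braid relations underlie the compression of free-fermion circuits [10]. Pauli pools are generalized spin representations in the sense of [11]. We use that observation to view a Dynkin circuit as a real Bott–Samelson map [12]; see [13] for the spin group. The compatibility of these maps with Bruhat cells is classical, and our cocycle resembles that of Lu and Weinstein [14]. The converse uses the defect of Dlab and Ringel [15] and the principle of symmetric criticality. To our knowledge, the uniform gradient inequality and the classification are new.

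### 1.5 An illustration

The two-qubit pools $\{IX,IY,ZX\}$ and $\{ZX,ZY,ZZ\}$ generate the same Lie algebra, so their deep circuits reach the same unitaries. The first graph is the path $A_3$, and every cost keeps its basin. The second is a triangle, and the basin can collapse. The dynamical Lie algebra therefore does not decide the Problem.

## 2 Preliminaries and main results

### 2.1 Notations and assumptions

A pool is *independent* if no nonempty product of distinct $P_i$ is a scalar. Only the negative results need this. We write $\tau=2^{-n}\operatorname{tr}$, and $f_*$ for the infimum of the cost over all circuits over the pool.

Besides Sard's theorem and standard facts on semisimple groups [16] and affine root systems [17], we use three published results.

**(F1)** ([18]; see [11, Theorem 2.1].) Let $\mathfrak s$ be the split real semisimple Lie algebra with simply laced diagram $\Gamma$ and Chevalley generators $E_i,F_i$. Its maximal compact subalgebra $\mathfrak k$ is presented by the generators $X_i=E_i-F_i$ with the relations $[X_i,[X_i,X_j]]=-X_j$ for adjacent $i,j$, and $[X_i,X_j]=0$ otherwise.

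**(F2)** ([19, Corollary 2.6.7].) Let $\Phi,\Psi\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, with $\Phi^{-1}(0)\subset\Psi^{-1}(0)$. Then $\Phi\ge c\Psi^\nu$ for some $c>0$ and $\nu\ge1$.

**(F3)** ([20].) In an infinite irreducible Coxeter group with generators $s_1,\dots,s_r$, every word $(s_1\cdots s_r)^p$ is reduced.

### 2.2 Main result: classification of the pools

**Theorem 1 (Dynkin pools).** Fix a Dynkin pool and a state $\psi_0$.

(a) For every $H$ there are a finite set $\mathcal C\ni f_*$ and constants $c>0$, $\nu\ge1$ such that every circuit over the pool satisfies
$$\|\nabla f(\theta)\|_1\ge c\,\operatorname{dist}(f(\theta),\mathcal C)^\nu\qquad\text{for all }\theta.$$

(b) For Lebesgue-almost every Hermitian $H$ there are $h,\kappa>0$ such that every circuit over the pool satisfies
$$\|\nabla f(\theta)\|_1^2\ge\kappa\,(f(\theta)-f_*)\qquad\text{whenever } f(\theta)<f_*+h.$$

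All sufficiently deep layered circuits attain $f_*$. In case (b) they satisfy (1) with $\delta_f=f_*+h$ and $\mu=\kappa/(2d)$.

**Theorem 2 (Other pools).** Fix an independent pool that is not Dynkin, and let $f_p=1-|\tau(U_p)|^2$, whose minimum is $0$. There are $C$ and $p_0$ such that $f_p$ has a critical value in $(0,C/p^2]$ for every sufficiently large multiple $p$ of $p_0$.

This is the Hilbert–Schmidt cost for compiling the identity. It arises from $H=I-|\psi_0\rangle\langle\psi_0|$, with $\psi_0$ maximally entangled with $n$ idle qubits. The two theorems give the classification.

**Corollary 3.** For an independent pool, the following are equivalent.

1. The pool is Dynkin.
2. For all $H$ and $\psi_0$, the costs $f_1,f_2,\dots$ have finitely many critical values in total.
3. For all $H$ and $\psi_0$, $\inf_p\operatorname{gap}(f_p)>0$.

Both parts of Theorem 1 give an inequality
$$\|\nabla f\|_1\ge c\,(f-f_*)^\nu\quad\text{on }\{f<f_*+h\}, \tag{2}$$
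with $c,h>0$ and $\nu\ge1/2$ independent of the circuit. In (a), take $h$ at most half the distance from $f_*$ to the rest of $\mathcal C$. In (b), take $\nu=1/2$.

**Theorem 4 (Complexity of RCD).** Assume (2) and $H\ne0$. Let $0<\epsilon<h$, $0<\eta<1$, $\omega=c\epsilon^\nu$, and
$$a=\frac1{\|H\|}\min\Big\{1,\frac{\omega^2}{2\sigma^2d^2}\Big\},\qquad N=\Big\lceil\frac{4d^2\epsilon}{a\omega^2}\log\frac h{\epsilon\eta}\Big\rceil .$$
From any initial point with $y_0=f-f_*<h$, noisy RCD visits $\{f\le f_*+\epsilon\}$ within $N$ iterations with probability at least $1-y_0/h-\eta$.

For a fixed Dynkin pool, the cost is therefore $\tilde O(d^4\epsilon^{1-4\nu})$ for every $H$, and $\tilde O(d^4/\epsilon)$ for almost every $H$.

## 3 Proof of main results

### 3.1 A gradient bound that does not depend on the word

Let the pool be Dynkin. Realize $\mathfrak s$ by real matrices with $F_i=E_i^T$. Then $\mathfrak s=\mathfrak n^T\oplus\mathfrak a\oplus\mathfrak n$, where $\mathfrak n$ is the sum of the positive root spaces, and $\mathfrak k$ consists of the antisymmetric elements. We use the inner product $\operatorname{tr}(A^TB)$, rescaled on each simple ideal so that $|X_i|=1$. Let $K$ be the connected matrix group of $\mathfrak k$.

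The matrices $e_i/2$ satisfy the relations in (F1), so $X_i\mapsto e_i/2$ defines a representation of $\mathfrak k$. Let $G\subset K\times \mathrm U(2^n)$ be the connected group whose Lie algebra is the graph of this representation. We identify that Lie algebra with $\mathfrak k$.

The group $G$ is compact. Indeed, isolated vertices contribute circles. The remaining $X_i$ generate a compact algebra that is perfect by the relations, hence semisimple. Thus $G$ is a real algebraic group and a finite cover of $K$. It acts isometrically on $\mathfrak s$ by $\operatorname{Ad}$, commuting with transposition.

Write $U_g$ for the unitary component of $g\in G$, and put $F(g)=\langle\psi_0|U_g^\dagger HU_g|\psi_0\rangle$. Every circuit satisfies $f(\theta)=F(g(\theta))$, where
$$g(\theta)=g_1\cdots g_d,\qquad g_k=\exp(\theta_kX_{i_k}).$$
Define the gradient $\xi(g)\in\mathfrak k$ by $\langle\xi(g),Y\rangle=\frac{d}{dt}F(ge^{tY})|_{t=0}$.

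Each $\xi\in\mathfrak k$ is uniquely of the form $u-u^T$ with $u\in\mathfrak n$. Set $\xi^\sharp=u+u^T$, so that $|\xi^\sharp|=|\xi|$. Define
$$D(g,\xi)=\operatorname{Ad}_g(\xi^\sharp)-(\operatorname{Ad}_g\xi)^\sharp,\qquad \Phi(g)=\tfrac12|D(g,\xi(g))|.$$
The next two lemmas are proved in Appendix A.

**Lemma 5.** Every circuit over the pool satisfies $\|\nabla f(\theta)\|_1\ge\Phi(g(\theta))$.

**Lemma 6.** The group $G$ has a partition into finitely many immersed submanifolds, called cells, such that $D(g,\xi)=0$ if and only if the left translate of $\xi$ to $g$ is normal to the cell through $g$.

**Proof of Theorem 1.** The images of the layered circuits are increasing compact sets with union $G$. By Baire's theorem one of them has interior, and finitely many of its translates cover $G$. Hence deep layered circuits are onto $G$, and $f_*=\min F$.

(a) Let $\mathcal C=F(\Phi^{-1}(0))$. It contains $f_*$. By Lemma 6 it consists of critical values of the restrictions of $F$ to the cells, so it has measure zero by Sard's theorem. It is semialgebraic, because $F$ and $\Phi^2$ are polynomials on $G$. It is therefore finite. Apply (F2) with $\Psi=\operatorname{dist}(F,\mathcal C)$, and then Lemma 5.

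(b) Let $\mathcal O$ be the orbit of $|\psi_0\rangle\langle\psi_0|$ under $G$, a compact submanifold of the Hermitian matrices. We may assume it is not a point. Let $\pi:G\to\mathcal O$ be the orbit map and $\mathfrak k_0$ the Lie algebra of the stabilizer. Then $F(g)=\operatorname{tr}(H\pi(g))$ and $\xi(g)\perp\mathfrak k_0$. Define
$$S=\{\pi(g): D(g,\xi)=0\text{ for some unit vector }\xi\perp\mathfrak k_0\}.$$
This set is compact and does not depend on $H$. By Lemma 6, each of its points is a critical value of $\pi$ restricted to a cell. So $S$ is a null subset of $\mathcal O$.

Almost every linear function on a submanifold of Euclidean space is Morse. Thus, for almost every $H$, the function $x\mapsto\operatorname{tr}(Hx)$ has finitely many minimizers on $\mathcal O$, all nondegenerate. For such $H$ and Haar-almost every $g$, the minimizers for $U_gHU_g^\dagger$ avoid $S$. Lebesgue measure is invariant under conjugation. Fubini's theorem then shows that almost every $H$ has nondegenerate minimizers, none of them in $S$.

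Fix such an $H$. By compactness, $|D(g,\xi)|\ge c_1|\xi|$ for all $\xi\perp\mathfrak k_0$ and all $g$ near $F^{-1}(f_*)$, with $c_1>0$. Since the minimizers are nondegenerate and $\pi$ is a submersion, also $|\xi(g)|^2\ge c_2(F(g)-f_*)$ near $F^{-1}(f_*)$, with $c_2>0$. Both bounds hold on $\{F<f_*+h\}$ for some $h>0$. Lemma 5 gives (b) with $\kappa=c_1^2c_2/4$. Finally, (1) follows from $\|\cdot\|_1^2\le d\|\cdot\|_2^2$. ∎

### 3.2 Critical points outside the Dynkin case

The plan is to fix most angles at $0$ or $\pi/2$, so that the remaining gates form a circuit that can be solved exactly. That circuit is the subject of the following lemma, proved in Appendix B.

**Lemma 7.** Let $x,y,z$ be matrices with $x^2=y^2=-1$, $z^2=1$ and $xy=-yx$, where $z$ commutes with $x$ and $y$. Suppose $\tau$ vanishes on the seven nonempty products of distinct elements of $\{x,y,z\}$. Let $q_1,q_2,\dots$ repeat the sequence $x,y,zx,zy$. For all large multiples $J$ of $24$, the real function
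$$T(t_1,\dots,t_J)=\tau\Big(\prod_{j=1}^J\exp(t_jq_j/2)\Big)$$
has a critical value in $[1-C/J^2,1)$, where $C$ is an absolute constant.

We locate this circuit using roots. Give $\Lambda=\mathbb Z^r$, with basis $\alpha_i$, the symmetric form with $(\alpha_i,\alpha_i)=2$, $(\alpha_i,\alpha_j)=-1$ on edges of $\Gamma$, and $0$ otherwise. Let $s_iv=v-(v,\alpha_i)\alpha_i$. Along the infinite layered word put
$$w_k=s_{i_1}\cdots s_{i_k},\qquad\beta_k=w_{k-1}\alpha_{i_k}.$$
If $\Gamma$ is an extended Dynkin diagram, the form is positive semidefinite. Its radical is $\mathbb Z\delta$ for a primitive positive vector $\delta$. The next lemma is proved in Appendix C.

**Lemma 8.** Let $\Gamma$ be an extended Dynkin diagram with $r\ge3$. There are $\gamma_1,\gamma_2,\dots\in\Lambda$ with $(\gamma_1,\gamma_2)=1$ and $\gamma_{j+2}=\gamma_j+\delta$, such that the terms of $(\beta_k)$ lying in
$$V=\mathbb Z\gamma_1+\mathbb Z\gamma_2+\mathbb Z\delta+2\Lambda$$
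are exactly $\gamma_1,\gamma_2,\dots$, in this order. Moreover, there are positive integers $\ell,b$ such that, for every $j$, the first $j\ell$ layers contain exactly $2jb$ of these terms.

**Proof of Theorem 2.** A graph that is not Dynkin has an induced extended Dynkin subgraph on at least three vertices. This is a shortest cycle or, in a forest, a tree of type $\tilde D$ or $\tilde E$.

Set the angles of all generators outside this subgraph to zero. The derivative of $\tau(U_p)$ in such an angle is $\frac12\tau(Ae_iB)$, with $A,B$ in the algebra generated by the subgraph. It vanishes by independence. We may therefore assume that $\Gamma$ is extended Dynkin.

For $v\in\Lambda$ put $e_v=e_1^{v_1}\cdots e_r^{v_r}$. Up to sign this depends only on $v$ modulo $2\Lambda$, and
$$e_ve_{v'}=\pm e_{v+v'}=(-1)^{(v,v')}e_{v'}e_v.$$
Independence gives $\tau(e_v)=0$ for $v\notin2\Lambda$. The Clifford gate $W_i=\exp(\pi e_i/4)$ satisfies $W_ie_vW_i^{-1}=\pm e_{s_iv}$. Substituting $\theta_k=\pi/2\pm t_k$ with suitable signs gives
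$$U_p=\Big(\prod_{k=1}^{pr}\exp(t_ke_{\beta_k}/2)\Big)W^p,\qquad W=W_1\cdots W_r.$$
The Clifford group is finite modulo phases, so $W^o$ is a scalar for some $o\ge1$. Let $p$ be a multiple of $p_0=12\ell o$. Then $W^p$ does not affect $f_p$. The number of $k\le pr$ with $\beta_k\in V$ is $J=2bp/\ell$, a multiple of $24$.

Put $x=e_{\gamma_1}$, $y=e_{\gamma_2}$ and $z=e_\delta$. Each $e_{\gamma_j}$ is conjugate to some $\pm e_i$, so it squares to $-1$. Since $zx=\pm e_{\gamma_3}$ and $z$ commutes with $x$, we get $z^2=1$. The vectors $\gamma_1,\gamma_2,\delta$ are independent modulo $2$, because $(\gamma_1,\gamma_2)=1$ and $\delta$ is primitive and radical. So $x,y,z$ satisfy the hypotheses of Lemma 7, and $e_{\gamma_j}=\pm q_j$.

Set $t_k=0$ whenever $\beta_k\notin V$. The derivative of the trace in such a $t_k$ is a multiple of $\tau(Ae_{\beta_k}B)$, with $A,B$ in the span of $\{e_v:v\in V\}$. It is zero because $\beta_k\notin V$. Choose the other $J$ angles, up to signs, at the critical point from Lemma 7. All partial derivatives of $f_p$ then vanish, and $0<f_p=1-T^2\le2C/J^2$. ∎

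### 3.3 Convergence analysis

**Proof of Theorem 4.** We adapt the stopped supermartingale argument of [1]. In each coordinate $f$ is a constant plus a sinusoid of frequency one, so $|\partial_k^2f|\le\|H\|$. Let $y_t$ be the value of $f-f_*$ after $t$ iterations. If $\epsilon<y_t<h$, then (2) gives $\|\nabla f\|_2^2\ge\omega^2y_t/(d\epsilon)$. By the choice of $a$,
$$\mathbb E[y_{t+1}\mid\text{past}]\le y_t-\frac a{2d}\|\nabla f\|_2^2+\frac{\|H\|a^2\sigma^2}2\le e^{-\lambda}y_t,\qquad\lambda=\frac{a\omega^2}{4d^2\epsilon}.$$
Stop when $y_t$ leaves $(\epsilon,h)$. The stopped process is a nonnegative supermartingale, so it reaches $h$ with probability at most $y_0/h$. By Markov's inequality, the probability that it has not stopped by time $N$ is at most $e^{-\lambda N}h/\epsilon\le\eta$. ∎

## 4 Examples

### 4.1 Ising circuits

Take the pool $\{X_v\}\cup\{Z_uZ_v\}$ of a tree, which is independent. The graph $\Gamma$ is the tree with every edge subdivided. An open chain gives $A_{2n-1}$, so Theorem 1 covers the Ising ansatz of [1] once its angles are untied. A vertex of degree at least three produces $\tilde E_6$. Hence multi-angle QAOA on a tree keeps a depth-independent basin for every cost exactly when the tree is a path.

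### 4.2 The ansatz for combinatorial problems

The Max-Cut and traveling salesman circuits of [1] alternate $R_Y$ layers with a chain of CZ gates. That chain is an involution, so the pool consists of the $Y_j$ and the $Y_j'=Z_{j-1}Y_jZ_{j+1}$, with missing factors omitted at the ends. The only anticommuting pairs are $Y_j,Y'_{j\pm1}$. Thus $\Gamma=A_n\sqcup A_n$, and Theorems 1(a) and 4 apply to every Hamiltonian.

This ansatz also shows that "almost every" is needed in Theorem 1(b). Take $n\ge2$, input $|0^n\rangle$, at least three layers, and a diagonal $H$ with a unique optimal string. Let the last layer flip $0^n$ to that string. Rotate qubits 1 and 2 by $t$ in the first layer and by $-t$ in the second, and set the remaining angles to zero.

Along this curve $f-f_*=O(t^4)$, and the string with those two bits wrong has amplitude $\pm t^2/2+O(t^3)$. The gradient of this amplitude vanishes at $t=0$, since each derivative flips only one bit. So no minimizer lies within $O(t^2)$ of the point on the curve. But (1) would bound the length of the gradient flow from that point by $O(\sqrt{f-f_*})=O(t^2)$. Hence (1) fails for all $\delta_f>f_*$ and $\mu>0$, while Theorem 4 still applies.

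### 4.3 Polynomial constants for free-fermion compiling

Let $\chi_1,\dots,\chi_m$ be pairwise anticommuting Pauli strings, $m\ge2$, and let $e_j=\chi_j\chi_{j+1}$. The open Ising chain has this form with $m=2n$. Here $\mathfrak s=\mathfrak{sl}_m(\mathbb R)$, and the component of $g(\theta)$ in $K=\mathrm{SO}(m)$ is the matrix $R$ with $U\chi_iU^\dagger=\sum_jR_{ji}\chi_j$. For a target $R_*\in\mathrm{SO}(m)$, take the maximally entangled input and $H=m-\sum_{i,j}(R_*)_{ji}\,\chi_j\otimes\chi_i^T$. The cost is then $f=\frac12\|R-R_*\|_F^2$.

**Proposition 9.** There is an absolute constant $C$ with the following property. For $0<\eta<1$ and Haar-random $R_*$, with probability at least $1-\eta$ the inequality of Theorem 1(b) holds with $h=\kappa=(\eta/m)^C$.

The proof is in Appendix D.

### 4.4 The role of the hypotheses

Theorem 2 needs some independence assumption. The pool $\{X,Y,Z\}$ is a triangle. However, shifting angles by multiples of $\pi/2$ turns any of its circuits into a circuit over $\{X,Z\}$, up to fixed Clifford gates at the ends. Its critical values therefore form a finite set.

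Theorem 1 needs exact anticommutation. On one qubit, alternate rotations about two axes at an angle $\varphi$ with $\varphi/\pi$ irrational. Use the two end gates to bring the Bloch vectors of $\psi_0$ and $H$ into the plane of the axes, and give the other gates angles $0$ or $\pi$. Every partial derivative is a triple product of coplanar vectors, so it vanishes. The resulting values $A+B\cos(\varphi_0+2k\varphi)$ become dense between the two eigenvalues of $H$. Thus $\operatorname{gap}(f_p)\to0$ for every nonscalar $H$.

## 5 Conclusion

For independent Pauli pools, the simply laced Dynkin diagrams are exactly the graphs for which every cost keeps its basin at all depths. For these pools the local PL condition holds for almost every Hamiltonian, and a weaker inequality suffices for RCD on all the others.

The constants of Theorem 1 depend on the pool, $H$ and $\psi_0$, and we control their growth with $n$ only in Proposition 9. Theorem 2 concerns one cost, and it does not show that noisy RCD is slow from typical initial points. Whether the basin collapses for almost every Hamiltonian outside the Dynkin case remains open, as does the classification for tied angles.

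## Appendix A. Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** Consider first one gate $g=\exp(\theta X_i)$. Write $\xi=\xi'+\langle\xi,X_i\rangle X_i$. Then $\xi'=u-u^T$, where $u$ lies in the sum of the positive root spaces other than $\mathbb RE_i$. That sum is stable under $\operatorname{ad}E_i$ and $\operatorname{ad}F_i$. Hence $\operatorname{Ad}_gu\in\mathfrak n$ and $D(g,\xi')=0$. Since $|D(g,X_i)|\le2$,
$$|D(g,\xi)|\le2|\langle\xi,X_i\rangle|. \tag{3}$$

The definition of $D$ gives $D(gg',\xi)=\operatorname{Ad}_gD(g',\xi)+D(g,\operatorname{Ad}_{g'}\xi)$. Take $\xi=\xi(g(\theta))$ and $\xi_k=\operatorname{Ad}_{g_{k+1}\cdots g_d}\xi$. Iterating the identity yields
$$D(g(\theta),\xi)=\sum_{k=1}^d\operatorname{Ad}_{g_1\cdots g_{k-1}}D(g_k,\xi_k).$$
By the chain rule, $\partial_kf=\langle\xi_k,X_{i_k}\rangle$. Now apply (3) to each term. ∎

**Proof of Lemma 6.** Let $\mathbf S$ and $B$ be the connected matrix groups of $\mathfrak s$ and $\mathfrak b=\mathfrak a\oplus\mathfrak n$. The Iwasawa decomposition identifies $K$ with $\mathbf S/B$. Since $\mathfrak s$ is split, the Bruhat decomposition shows that $B$ has finitely many orbits on this space. The cells are their preimages in $G$.

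The tangent space of the cell at $g$, translated to the identity, is $\operatorname{pr}(\operatorname{Ad}_g^{-1}\mathfrak b)$. Here $\operatorname{pr}$ projects $\mathfrak s$ onto $\mathfrak k$ along $\mathfrak b$. For $\xi=u-u^T$ and $Z\in\mathfrak s$,
$$\langle\xi,\operatorname{pr}Z\rangle=-2\langle u^T,Z\rangle,$$
because both sides vanish on $\mathfrak b$ and they agree on $\mathfrak k$. So $\xi$ is normal to the cell exactly when $\operatorname{Ad}_gu^T\perp\mathfrak b$, that is, when $\operatorname{Ad}_gu\in\mathfrak n$.

Write $\operatorname{Ad}_g\xi=u'-u'^T$ with $u'\in\mathfrak n$. From $\xi+\xi^\sharp=2u$ we obtain
$$D(g,\xi)=2(\operatorname{Ad}_gu-u'). \tag{4}$$
By uniqueness of $u'$, this also vanishes exactly when $\operatorname{Ad}_gu\in\mathfrak n$. ∎

## Appendix B. Proof of Lemma 7

The real algebra generated by $x,y,z$ is a sum of two copies of the quaternions, on which $z=\pm1$. The trace $\tau$ is the average of the two real parts. The automorphism $x\mapsto y$, $y\mapsto zx$, $z\mapsto z$ preserves $\tau$ and sends $q_j$ to $q_{j+1}$. As $4\mid J$, the function $T$ is invariant under cyclic shifts of its arguments. Its partial derivatives therefore agree on the diagonal, and it suffices to find a critical point of $T_0(t)=T(t,\dots,t)$.

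On the two copies, the automorphism is conjugation by $v_+=(x+y)/\sqrt2$ and by $v_-=(1+xy)/\sqrt2$, respectively. Since $v_\pm^8=1$, the product defining $T_0$ equals $(e^{tx/2}v_\pm)^J$. The real parts of $e^{tx/2}v_\pm$ are $-\sin(t/2)/\sqrt2$ and $\cos(t/2)/\sqrt2$. As $J$ is even,
$$T_0=\frac{\cos JA+\cos JB}2,\qquad\cos A=\frac{\sin(t/2)}{\sqrt2},\quad\cos B=\frac{\cos(t/2)}{\sqrt2}.$$
At $t=\pi/2$ we have $A=B=\pi/3$, and $s=A-\pi/3$ is a local coordinate. The relation $\cos2A+\cos2B=-1$ gives $B=\pi/3-s+\frac2{\sqrt3}s^2+O(s^3)$. Since $6\mid J$,
$$2T_0=\cos Js+\cos\Big(Js-\tfrac2{\sqrt3}Js^2+O(Js^3)\Big).$$

Consider $s\in[\pi/J,3\pi/J]$. At the endpoints $T_0\le0$. At the midpoint,
$$2T_0=1+\cos\Big(\frac{8\pi^2}{\sqrt3J}+O(J^{-2})\Big),$$
so $1-C/J^2\le T_0<1$ there for large $J$. At all other points $\cos Js<1$, so $T_0<1$. The maximum over the interval is therefore interior, and its value lies in $[1-C/J^2,1)$. ∎

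## Appendix C. Proof of Lemma 8

The real roots are the $v\in\Lambda$ with $(v,v)=2$; we call them roots. Each is positive or negative, and their images in $\Lambda/\mathbb Z\delta$ form an irreducible finite root system. By (F3), the $\beta_k$ are distinct and
$$\{\beta_1,\dots,\beta_k\}=\{\text{roots }v>0: w_k^{-1}v<0\}. \tag{5}$$

Let $w=s_1\cdots s_r$, and let $\ell$ be its order on $\Lambda/\mathbb Z\delta$. Then $w^\ell v=v+\partial(v)\delta$ for an integer linear form $\partial$, with $\partial\circ w=\partial$ and $\partial(\delta)=0$. By (5), a positive root $v$ occurs in the first $j\ell$ layers exactly when
$$v-j\,\partial(v)\delta<0. \tag{6}$$
So the $\beta_k$ are precisely the positive roots with $\partial>0$.

*Some root has $\partial=0$.* Otherwise $\partial$ has trivial stabilizer in the finite Weyl group. Then $w$ acts trivially on $\Lambda/\mathbb Z\delta$, and $w-1$ has rank at most one. But $wv=v$ forces $(v,\alpha_i)=0$ for all $i$, because the $\alpha_i$ are linearly independent. So $w-1$ has rank $r-1\ge2$, a contradiction.

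*Construction.* By irreducibility there are non-orthogonal roots $\zeta,\rho$ with $b:=\partial(\zeta)>0$ and $\partial(\rho)=0$. They are not proportional modulo $\delta$, so $(\zeta,\rho)=\pm1$. Replacing $\rho$ by a suitable $\pm\rho+j\delta$, we arrange that $(\zeta,\rho)=-1$ and that $\rho$ and $\delta-\rho$ are both positive. Consider the doubly infinite increasing chain of roots
$$\dots,\ \zeta,\ \zeta+\rho,\ \zeta+\delta,\ \zeta+\rho+\delta,\ \dots$$
Let $\gamma_1,\gamma_2,\dots$ be its positive members. Then $\gamma_{j+2}=\gamma_j+\delta$ and $(\gamma_1,\gamma_2)=1$.

All members have $\partial=b$. By (6), exactly $2jb$ of them occur in the first $j\ell$ layers. The increments $\rho$ and $\delta-\rho$ have $\partial=0$, so every $w_k^{-1}$ keeps them positive. Thus $w_k^{-1}\gamma_{j+1}<0$ implies $w_k^{-1}\gamma_j<0$. By (5), the $\gamma_j$ occur in order.

*No other term lies in $V$.* Suppose $\beta_k\in V$. Then $\beta_k-v\in2\Lambda+\mathbb Z\delta$ for some $v\in\{0,\rho,\zeta,\zeta+\rho\}$. The form is even, so $(\beta_k-v,\beta_k-v)\in8\mathbb Z$. This excludes $v=0$, and otherwise forces $(\beta_k,v)=\pm2$. Hence $\beta_k\in\pm v+\mathbb Z\delta$. Since $\partial(\beta_k)>0$, the root $\beta_k$ belongs to the chain. ∎

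## Appendix D. Proof of Proposition 9

Here $\mathfrak n$ consists of the strictly upper triangular matrices, and $|A|^2=\frac12\|A\|_F^2$. Let $s_0$ be the least singular value among the lower left $k\times k$ corners of $R_*$, for $1\le k<m$.

Each corner is distributed as $Z_1(Z^TZ)^{-1/2}$, where $Z$ is an $m\times k$ Gaussian matrix and $Z_1$ is a square block of it. If $s_{\min}(Z_1)\le t$, some column of $Z_1$ lies within $\sqrt k\,t$ of the span of the others. This has probability at most $k^{3/2}t$. Also $\mathbb E\|Z\|_F^2\le m^2$. Markov's inequality and a union bound give $s_0\ge(\eta/m)^{C'}$ with probability at least $1-\eta$, for an absolute $C'$.

Let $L_i$ be the span of the first $i$ coordinate vectors. Let $M$ be the matrix whose $i$th column is a unit vector spanning $L_i\cap R_*L_{m+1-i}$. Its first $i$ columns span $L_i$, and its last $m-i$ columns span $R_*L_{m-i}$. The projection onto $R_*L_{m-i}$ along $L_i$ has norm at most $1/s_0$. Taking differences of consecutive projections shows that each row of $M^{-1}$ has norm at most $2/s_0$. Hence $\|M\|\|M^{-1}\|\le2m/s_0$.

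In the basis given by $M$, the matrix $u'$ of (4) is strictly upper triangular, while $R_*uR_*^T$ is strictly lower triangular. Therefore
$$2|M^{-1}R_*uR_*^TM|\le|M^{-1}D(R_*,\xi)M|.$$
Since $|\xi|=\sqrt2|u|$, it follows that $|D(R_*,\xi)|\ge s_1|\xi|$ with $s_1=(s_0/2m)^2$.

Next, $|D(R,\xi)-D(R_*,\xi)|\le4\|R-R_*\|_F|\xi|$. So $|D(R,\xi)|\ge s_1|\xi|/2$ whenever $f\le s_1^2/128$. The gradient is $\xi=Q-Q^T$ with $Q=R_*^TR$. In terms of the rotation angles $\phi_j$ of $Q$,
$$|\xi|^2=4\sum_j\sin^2\phi_j,\qquad f=2\sum_j(1-\cos\phi_j),$$
so $|\xi|^2\ge f$ when $f\le1$. Lemma 5 now gives $\|\nabla f\|_1^2\ge s_1^2f/16$ on $\{f\le s_1^2/128\}$. ∎
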